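# CERTIFYING ADAPTIVE VALUE ONE QUERY AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A noisy diagnostic tool leaves some doubt, however cleverly it is called. Anonymous (2026) quantified this doubt with a finite-budget certificate that bounds the value of every adaptive policy using pairwise channel affinities and a fractional matching. Their proof passes through the distributions of complete transcripts, the affinity of those distributions, and their weighted overlap. We prove the same theorem without any of these objects. Stopping incurs at least the certified regret, and the triangle inequality in the plane shows that a query cannot lower the certified regret on average. The theorem follows by induction, with its original constants and hypotheses. The same two inequalities show that adding lookahead never weakens the certificate.

## 1 INTRODUCTION

An agent that may choose each tool call after seeing earlier responses has too many policies to enumerate. Theorem 3 of Anonymous (2026) bounds the value of all of them at once. It assigns an unavoidable error mass $\omega_{ij}$ to each pair of hypotheses, weights it by the price of confusing that pair, and adds the results along a fractional matching. The theorem concerns whole interactions, and so does its original proof. We observe that one move of the interaction is enough.

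As an example, suppose one of two equally likely links has failed. The budget pays for one call to a test that names the wrong link with probability $1/10$. Before the call, the formula for $\omega_{12}$ gives $1/10$. The two responses split the prior into the weight vectors $(9/20,1/20)$ and $(1/20,9/20)$. With no budget left, the same formula gives $1/20$ on each branch, so the total is still $1/10$. In general, a query may raise this total but cannot lower it. The certified regret is therefore still owed when the agent stops.

This note makes two contributions:

- We give a self-contained proof of the full certificate that uses only the quantities in its statement. Its one analytic tool is the triangle inequality in $\mathbb R^2$.
- We deduce that the certificate improves monotonically under lookahead until it reaches the exact adaptive value.

## 2 RELATED WORK

The theorem and its matching argument are due to Anonymous (2026), whose Appendix A is the only earlier complete proof we know. Our stopping inequality is their regret argument applied to a single action. Their Appendix B uses recursions on unnormalized posteriors to compute tighter bounds. We use the same state variable to prove the certificate itself.

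The formula for $\omega_{ij}$ comes from the classical Bhattacharyya bound on testing error (see Kailath, 1967; Tsybakov, 2009). Adaptive testing bounds usually have two stages: control a divergence between transcript distributions, then convert it into an error bound. Hayashi (2009) and Nuradha & Wilde (2025) carry out the first stage by iterating a chain rule. Balsubramani (2026) instead changes measure to an environment with geometric-mean response laws, and uses Le Cam's inequality for the second stage.

Bounding all policies by checking a candidate function against single moves is the standard verification method of dynamic programming and gambling theory (Bellman, 1957; Dubins & Savage, 1965). It corresponds to consistency in heuristic search (Hart et al., 1968). What we add is that the certificate's own formula passes this check, so the two stages need not be proved separately.

## 3 ADAPTIVE VALUE

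We use the model of Anonymous (2026). The hypothesis set $H$, action set $\mathcal Y$, and query set $\mathcal Q$ are finite and nonempty, and $H$ is ordered arbitrarily. A hidden hypothesis $h$ is drawn from a prior $p$. Query $q$ costs $c_q>0$ and returns a symbol $z$ from a finite alphabet with probability $W_q(z\mid h)$, regardless of the past. The agent finishes by choosing an action $a$, which earns the real utility $u(a,h)$.

**Definition 1 (Adaptive and pre-committed values).** For a budget $C\ge0$, let $V_{\rm ad}(C)$ be the best expected utility of a non-anticipating policy that spends at most $C$ on every realized path. Randomization, early stopping, and repeated queries are allowed. Let $V_{\rm na}(C)$ be the best value when the queries must be fixed in advance, and put $G_{\rm info}(C)=V_{\rm ad}(C)-V_{\rm na}(C)$.

Write $u_h^\star=\max_a u(a,h)$, and let $\ell(a,h)=u_h^\star-u(a,h)\ge0$ be the regret of action $a$ under $h$.

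## 4 THE FINITE-BUDGET CERTIFICATE

We write the certificate's ingredients for any budget $b\ge0$ and any nonnegative weights $w=(w_h)_{h\in H}$, which need not sum to one. For $i<j$, set

$$
\delta_{ij}=\min_a\,[\ell(a,i)+\ell(a,j)],
\qquad
\rho_q^{ij}=\sum_z\sqrt{W_q(z\mid i)W_q(z\mid j)}.
$$

Let $\beta_{ij}(b)$ be the least value of $\prod_t\rho^{ij}_{q_t}$ over query sequences of total cost at most $b$. The empty sequence is allowed, so $0\le\beta_{ij}(b)\le1$. Define

$$
\omega_{ij}(w,b)=\frac{w_i+w_j-\sqrt{(w_i+w_j)^2-4w_iw_j\,\beta_{ij}(b)^2}}{2}. \tag{1}
$$

A *fractional matching* assigns a number $x_{ij}\ge0$ to each pair so that the pairs containing any one hypothesis have total at most one. Let $L^\star(w,b)$ be the maximum, over fractional matchings $x$, of

$$
L_x(w,b)=\sum_{i<j}x_{ij}\,\delta_{ij}\,\omega_{ij}(w,b).
$$

**Theorem 2 (Finite-budget certificate; Anonymous, 2026, Theorem 3).** *For every problem in Section 3 and every $C\ge0$,*

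$$
V_{\rm ad}(C)\le\sum_h p_hu_h^\star-L^\star(p,C).
$$

**Corollary 3 (Gap certificate; Anonymous, 2026, Corollary 4).** *If $\underline V_{\rm na}(C)\le V_{\rm na}(C)$, then*

$$
0\le G_{\rm info}(C)\le\sum_h p_hu_h^\star-L^\star(p,C)-\underline V_{\rm na}(C).
$$

The proof (Appendix A) checks one inequality for stopping and one for querying, then inducts on the decision tree. It never divides by a probability or an affinity. Zero priors, impossible responses, and deterministic tools therefore need no separate analysis.

**Relation to prior proofs.** Table 1 compares this proof with the original. It also includes the shortest alternative we can assemble from the literature, which replaces the original induction by a geometric-mean change of measure. Both of those routes first prove a bound on transcript affinity, then prove a testing inequality, then transfer the result to regret. Here the testing inequality and the inductive step are the same inequality, and regret is examined only for a fixed action.

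*Table 1: What each proof constructs and establishes. All three use the matching constraint once.*

| route | objects beyond the statement | facts to establish |
|---|---|---|
| Anonymous (2026) | transcript laws, their affinity, their weighted overlap | affinity bound by induction; Cauchy–Schwarz bound on overlap; solution of a quadratic inequality; transfer from overlap to regret |
| change of measure with Le Cam's bound | the same, plus an auxiliary channel and its transcript law | likelihood factorization; affinity bound; weighted testing inequality; transfer from overlap to regret |
| **this note** | plane vectors formed from the terms of (1) | stopping inequality (2) and query inequality (3), joined by induction |

**Lookahead.** The one-move inequalities also show how the certificate behaves inside a search. Let $w^{q,z}_h=w_hW_q(z\mid h)$ be the weights after query $q$ returns $z$. Put $U_0(w,b)=\sum_hw_hu_h^\star-L^\star(w,b)$ and

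$$
U_{k+1}(w,b)=\max\Big\{\max_a\sum_hw_hu(a,h),\ \max_{q:\,c_q\le b}\sum_zU_k(w^{q,z},b-c_q)\Big\},
$$

omitting the second term when no query is affordable. Thus $U_k$ searches $k$ moves ahead and applies the certificate at the frontier.

**Proposition 4 (Lookahead never weakens the certificate).** *We have $U_0\ge U_1\ge U_2\ge\cdots$, and $U_k(p,C)=V_{\rm ad}(C)$ whenever $k>C/\min_qc_q$.*

The proof is in Appendix B. Theorem 2 does not depend on it.

## 5 LIMITATIONS AND CONCLUSION

Theorem 2 gives the same number as the original certificate, so it remains loose for deterministic tools and large budgets. The lookahead in Proposition 4 can take time exponential in $k$.

The plane inequality we use is classical. For a single available query that exhausts the budget, (3) is exactly the Bhattacharyya bound for one observation. The simplification comes from keeping the remaining budget inside that bound, which lets it be iterated directly. We have not seen the certificate proved this way, although an observation this elementary may be folklore for two hypotheses.

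## AI USE STATEMENT

This note was written by an AI system. The proofs are given in full and rely on no cited result or computation. They have not been machine-checked.

## A PROOF OF THE CERTIFICATE

Fix a fractional matching $x$. The regret of a policy under weights $w$ is $\sum_hw_h\,\mathbb E[\ell(a,h)\mid h]$. We show that every policy with budget $b$ has regret at least $L_x(w,b)$.

**Step 1: stopping.** Since $0\le\beta_{ij}(b)\le1$, the square root in (1) is at least $|w_i-w_j|$. Hence $\omega_{ij}(w,b)\le\min\{w_i,w_j\}$. For every action $a$, the matching constraint and the definition of $\delta_{ij}$ now give

$$
\sum_hw_h\ell(a,h)
\ \ge\ \sum_{i<j}x_{ij}\big[w_i\ell(a,i)+w_j\ell(a,j)\big]
\ \ge\ \sum_{i<j}x_{ij}\delta_{ij}\min\{w_i,w_j\}
\ \ge\ L_x(w,b). \tag{2}
$$

**Step 2: querying.** Let $c_q\le b$, and write $b'=b-c_q$ and $w_h^z=w_hW_q(z\mid h)$. We claim that every pair satisfies

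$$
\sum_z\omega_{ij}(w^z,b')\ \ge\ \omega_{ij}(w,b). \tag{3}
$$

Let $D$ and $D_z$ be the square roots in (1) at $(w,b)$ and $(w^z,b')$, respectively. Since $\sum_zw^z=w$, the claim says that $\sum_zD_z\le D$.

The plane vectors

$$
\Big(D_z,\ \ 2\beta_{ij}(b')\sqrt{w_i^zw_j^z}\Big)
$$

have lengths $w_i^z+w_j^z$, which sum to $w_i+w_j$. Their second coordinates sum to $2\rho_q^{ij}\beta_{ij}(b')\sqrt{w_iw_j}$. This is at least $2\beta_{ij}(b)\sqrt{w_iw_j}$, because adding $q$ to a sequence of cost at most $b'$ gives one of cost at most $b$. The triangle inequality therefore yields

$$
\Big(\sum_zD_z\Big)^2+4w_iw_j\,\beta_{ij}(b)^2\ \le\ (w_i+w_j)^2,
$$

which is $\sum_zD_z\le D$.

**Step 3: induction.** A deterministic policy with budget $b$ is a decision tree whose paths cost at most $b$; on branches that are never realized, we let it stop. The tree is finite because costs are positive. We induct on its depth, for all $w$ and $b$ at once.

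If the tree stops immediately, (2) applies. If it begins with query $q$, its regret is the sum over $z$ of the regret of subtree $z$ under $w^z$. By the induction hypothesis and (3), this is at least

$$
\sum_zL_x(w^z,b')\ \ge\ L_x(w,b).
$$

A randomized policy obeys the same bound, by averaging over its private randomness.

Finally, take $(w,b)=(p,C)$ and choose $x$ to attain $L^\star(p,C)$. Expected utility equals $\sum_hp_hu_h^\star$ minus regret, which proves Theorem 2. ∎

Corollary 3 follows because $\underline V_{\rm na}(C)\le V_{\rm na}(C)\le V_{\rm ad}(C)$.

## B MONOTONE LOOKAHEAD

**Proof of Proposition 4.** Fix $(w,b)$ and let $x$ attain $L^\star(w,b)$. By (2), every action has $\sum_hw_hu(a,h)\le U_0(w,b)$. For an affordable query $q$, the inequalities $L^\star\ge L_x$ and (3) give

$$
\sum_zU_0(w^{q,z},b-c_q)
\ \le\ \sum_hw_hu_h^\star-\sum_zL_x(w^{q,z},b-c_q)
\ \le\ U_0(w,b).
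$$

Thus $U_1\le U_0$. The map from $U_k$ to $U_{k+1}$ preserves pointwise order, so $U_{k+1}\le U_k$ for every $k$.

If $k>C/\min_qc_q$, no affordable path contains $k$ queries, so unrolling $U_k(p,C)$ never reaches $U_0$. The recursion then maximizes expected utility over all decision trees with budget $C$. Randomization only averages the values of such trees, so this maximum is $V_{\rm ad}(C)$. ∎
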